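\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Var{\mathrm{Var}}
\def\I{\mathbf{1}}
\def\bp{\mathbf{p}}
\def\bq{\mathbf{q}}
\def\bT{\mathbf{T}}

\title{A Short Proof of Black-Box Debiasing for Conditional Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In conditional sampling, the likelihood is often known while the prior is seen only through $n$ i.i.d.\ samples. Applying Bayes' rule to the empirical prior then gives a biased posterior. Cui and Liu (2025) showed that, if the likelihood is bounded above and away from zero, a signed combination of $k$ recursively resampled posteriors has bias $\mathcal{O}(n^{-k})$ in total variation and variance $\mathcal{O}(n^{-1})$. We prove this theorem from first principles in about a page, with explicit constants valid for every $n$. Bayes' rule is a geometric series whose $d$-th term depends on $d$ draws from the prior. Resampling affects that term only when two of the draws select the same data point, an event of probability at most $\binom{d}{2}/n$. Iterating this estimate and summing over $d$ bounds the bias, and the same sum controls the variance. The argument uses no Taylor remainder, concentration inequality or multinomial expansion. The same estimate also gives a short proof of the companion theorem for smooth samplers on a finite space.
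\end{abstract}

\section{Introduction}

Many problems in Bayesian inference and generative modeling ask for a draw from a posterior $P_{X|Y=y^*}$ whose prior $\pi$ is available only through data $X_1,\dots,X_n$. Write $f$ for the map that sends a prior to its posterior and $\hat\pi$ for the empirical distribution of the data. Since $f$ is a ratio, $f(\hat\pi)$ is a biased estimate of $f(\pi)$.

Cui and Liu \cite{CL} reduce this bias by resampling the data recursively and combining $k$ of the resulting posteriors with alternating binomial weights. Their main theorem states that the bias drops to $\mathcal{O}(n^{-k})$ while the variance stays $\mathcal{O}(n^{-1})$. Its proof has five parts: a Taylor expansion of the denominator to order $2k-1$; a concentration bound for the remainder along the resampling chain; a reduction to products of moments; a multinomial expansion of these products, with an induction on $k$; and a second, bivariate Taylor expansion for the variance.

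The intuition they offer is much shorter \cite[Remark 2]{CL}. If $B_n$ denotes one round of resampling, the bias is $-(I-B_n)^kf$, and each factor $I-B_n$ ought to contribute $n^{-1}$. This suggests a question:

\medskip
\textit{Can the theorem be proved directly, by bounding $I-B_n$ once and raising the bound to the power $k$?}
\medskip

\noindent\textbf{Contribution.} It can, provided the bound is applied to each term of the geometric series for $f$.
\begin{itemize}
\item \textbf{A short proof of the main theorem.} We prove both assertions of \cite[Theorem 1]{CL} under the original assumption, for an arbitrary prior on an arbitrary measurable space (Theorem~\ref{thm:main}). A geometric series and a union bound replace the first four parts above, and the variance of a sample mean replaces the fifth. Appendix~\ref{app:main} contains the whole proof, including its one lemma.
\item \textbf{Other samplers from the same lemma.} The lemma also handles any sampler whose number of prior draws is independent of their values and has enough moments (Proposition~\ref{prop:budget}). It further yields the result of \cite{CL} for smooth samplers on a finite space (Theorem~\ref{thm:discrete}). Neither is needed for Theorem~\ref{thm:main}.
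\end{itemize}
The estimator and the rates in Theorems~\ref{thm:main} and~\ref{thm:discrete} are those of \cite{CL}, to which we refer for experiments. Our contribution lies in the proofs and the explicit constants.

\section{Related work}

\textbf{Iterated Bootstrap.} The estimator is an instance of iterated bootstrap bias correction, studied by Hall and Martin \cite{HM}. Its description as a truncated Neumann series, equation~\eqref{eq:neumann} below, is standard \cite{JH,KZ}. For binary data, $B_n$ is the Bernstein operator, and the rate $n^{-k}$ for smooth functions is known from approximation theory \cite{GZ,JH}. For Theorem~\ref{thm:main} itself, we know of no earlier proof other than that of \cite{CL}.

\medskip
\noindent\textbf{Resampling of Polynomial Functionals.} The work closest to our argument is that of Sch\"afer \cite{Sch}. He represents $B_n$ on moment polynomials of order $d$ by a matrix indexed by set partitions. For $d\le n$, he shows that $I-B_n$ has $\ell_1$ operator norm $2\{1-n(n-1)\cdots(n-d+1)/n^d\}$ in this representation \cite[Lemma 5.2]{Sch}, and he then treats band-limited functionals by polynomial approximation. The fact that a repeated index costs a factor $n^{-1}$ also drives \cite[Lemma 2]{CL}. Our Lemma~\ref{lem:collision} is a version of this estimate for bounded kernels, and we do not claim the estimate as new. Working with kernels lets us prove it in a few lines, without enumerating partitions or computing coefficients. The device comes from population genetics: resampling is the Wright--Fisher chain, draws with a common parent coalesce \cite{Kin}, and coalescence acts on a kernel by identifying its arguments \cite{DH}.

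\medskip
\noindent\textbf{Ratios and Geometric Series.} Expanding a reciprocal mean in a geometric series is the usual justification of rejection sampling \cite{vN}, and it is a known source of unbiased Monte Carlo estimators \cite{MKJ}. We use the series only to analyze the estimator of \cite{CL}. What shortens the proof is that its kernels decay geometrically in the supremum norm, whereas the resampling estimate grows polynomially in the degree. The whole series can therefore be summed, and no remainder is left to control. Our variance step is the routine observation that an $\mathcal{O}(n^{-1})$ correction is small next to the $\mathcal{O}(n^{-1/2})$ fluctuation of a ratio; see \cite{ZDL} for a recent use.

\section{Problem setup and notation}

Let $\mathcal{X}$ be a measurable space and $\Delta_{\mathcal{X}}$ the set of its probability measures, with the $\sigma$-field generated by the maps $p\mapsto p(A)$. All sets and functions below are measurable, and $p(h)$ stands for $\int h\,dp$. The data $X^n=(X_1,\dots,X_n)$ are i.i.d.\ with law $\pi\in\Delta_{\mathcal{X}}$.

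\subsection{Plug-in approximation}

Fix the observation $y^*$ and put $\ell(x)=P_{Y|X}(y^*|x)$. The Bayes map is
\begin{equation}\label{eq:bayes}
f(p)(A)=\frac{p(\ell\,\I_A)}{p(\ell)},
\end{equation}
and the plug-in posterior is $f(\hat\pi)$, where $\hat\pi=n^{-1}\sum_{i=1}^n\delta_{X_i}$.

\subsection{Debiasing operator}

For bounded $F:\Delta_{\mathcal{X}}\to\mathbb{R}$, set $B_nF(p)=\E\{F(\hat p)\}$, with $\hat p$ the empirical distribution of $n$ independent draws from $p$. The operator $B_n$ is linear, fixes constants, and does not increase the supremum norm. It acts on a measure-valued map one set $A$ at a time. The debiased posterior of \cite{CL} is $D_{n,k}f(\hat\pi)$, where
\begin{equation}\label{eq:neumann}
D_{n,k}:=\sum_{j=0}^{k-1}\binom{k}{j+1}(-1)^jB_n^j=\sum_{j=0}^{k-1}(I-B_n)^j.
\end{equation}
The two sums agree because both are the polynomial $\{1-(1-x)^k\}/x$ evaluated at $x=B_n$. In particular $B_nD_{n,k}=I-(I-B_n)^k$, that is,
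\begin{equation}\label{eq:biasid}
\E_{X^n}\{D_{n,k}F(\hat\pi)\}-F(\pi)=-(I-B_n)^kF(\pi).
\end{equation}

\subsection{Objective and notation}

Our objective is a bound on $(I-B_n)^jF$ that is uniform over priors. The case $j=k$ gives the bias by \eqref{eq:biasid}. The cases $1\le j<k$ bound the difference between the debiased and plug-in estimators by \eqref{eq:neumann}.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_\infty$ for the supremum norm, and $\|W\|_{L^r}=(\E|W|^r)^{1/r}$. We take $\|\nu\|_{\rm TV}=\sup_A|\nu(A)|$; the other common convention doubles the bias constants. Subscripts on $\mathcal{O}$ list the quantities on which the implied constant may depend. A bounded function $\phi:\mathcal{X}^d\to\mathbb{R}$ is called a \emph{kernel of degree $d$}, and it defines the functional
\[
V_\phi(p)=\E\{\phi(Z_1,\dots,Z_d)\},\qquad Z_1,\dots,Z_d\overset{\rm i.i.d.}{\sim}p.
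\]

\section{Main result}

\subsection{Debiased posterior under a general prior}

\begin{assumption}\label{asmp:bounded}
There are constants $0<L_1\le L_2<\infty$ with $\ell(x)\in[L_1,L_2]$ for all $x\in\mathcal{X}$.
\end{assumption}

Put $\kappa=L_2/L_1$ and $c_j=(2j)!\,\kappa^{2j+1}$. The next statement is \cite[Theorem 1]{CL} with explicit constants.

\begin{theorem}\label{thm:main}
Let $f$ be the Bayes map \eqref{eq:bayes} and let Assumption~\ref{asmp:bounded} hold. For all $n,k\ge1$, every prior $\pi$ and every measurable $A\subset\mathcal{X}$,
\begin{align}
\left\|\E_{X^n}\{D_{n,k}f(\hat\pi)\}-f(\pi)\right\|_{\rm TV}&\le c_k\,n^{-k},\label{eq:bias}\\
\Var_{X^n}\{D_{n,k}f(\hat\pi)(A)\}&\le\Big(\kappa+\sum_{j=1}^{k-1}c_j\Big)^2n^{-1}.\label{eq:var}
\end{align}
\end{theorem}

\begin{remark}
The proof also shows that $D_{n,k}f(\hat\pi)(A)$ and $f(\hat\pi)(A)$ differ by at most $\sum_{j=1}^{k-1}c_jn^{-j}$ for every dataset. Their standard deviations differ by no more than this, so their variances agree up to $\mathcal{O}_{\kappa,k}(n^{-3/2})$.
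\end{remark}

The theorem rests on one estimate, which places no restriction on the relative sizes of $d$ and $n$.

\begin{lemma}\label{lem:collision}
For every kernel $\phi$ of degree $d$ and all $n,j\ge1$,
\[
\|(I-B_n)^jV_\phi\|_\infty\le(d^2/n)^j\,\|\phi\|_\infty.
\]
\end{lemma}

\begin{proof}[\textbf{Sketch proof for Theorem \ref{thm:main}}]
If $d$ draws from $\hat p$ select distinct data indices, they are $d$ independent draws from $p$. Hence $I-B_n$ turns a kernel of degree $d$ into another one, with norm at most $d^2/n$ times as large, and Lemma~\ref{lem:collision} follows. With $w=\ell/L_2$,
\[
f(p)(A)=\sum_{d\ge1}\{p(1-w)\}^{d-1}\,p(w\I_A),
\]
and the $d$-th term has a kernel of degree $d$ bounded by $(1-1/\kappa)^{d-1}$. So the bias is at most $n^{-k}\sum_d d^{2k}(1-1/\kappa)^{d-1}$. The same bound at orders below $k$ reduces the variance to that of the plug-in posterior. See Appendix~\ref{app:main}.
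\end{proof}

The bias argument uses only the number of prior draws that each term requires, so it applies beyond Bayes' rule. Say that a map $f$ has \emph{budget $N$} if, for every $p$, the measure $f(p)$ is the law of $\Psi_N(U,Z_1,\dots,Z_N)$. Here $Z_1,Z_2,\dots$ are i.i.d.\ from $p$, the random seed $U$ is independent of them, and $N=N(U)$ is a positive integer. The law of $U$ and the functions $N,\Psi_1,\Psi_2,\dots$ do not depend on $p$.

\begin{proposition}\label{prop:budget}
If $f$ has budget $N$, then for all $n,k\ge1$ and every prior $\pi$,
\[
\left\|\E_{X^n}\{D_{n,k}f(\hat\pi)\}-f(\pi)\right\|_{\rm TV}\le\E(N^{2k})\,n^{-k}.
\]
Under Assumption~\ref{asmp:bounded}, the Bayes map has a budget with $\E(N^{2k})\le(2k)!\,\kappa^{2k}$.
\end{proposition}

\begin{remark}
Proposition~\ref{prop:budget} removes one factor $\kappa$ from \eqref{eq:bias}. This gives the bound $C(k)\kappa^{2k}n^{-k}$ stated in \cite[Remark 3]{CL}, with $C(k)=(2k)!$. For general samplers it is informative only when the budget is small compared with $\sqrt n$, so it does not cover models trained by repeated passes over the data.
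\end{remark}

\subsection{Debiased posterior under a discrete prior}

Now let $\mathcal{X}=\{u_1,\dots,u_m\}$. Identify $\Delta_{\mathcal{X}}$ with the simplex $\Delta_m\subset\mathbb{R}^m$, the prior with a vector $\bq$, and $\hat\pi$ with $\bT/n$, where $T_i$ counts the observations equal to $u_i$. A sampler is any map $(g_1,\dots,g_m)$ from prior vectors to posterior vectors. As in \cite{CL}, put $\|g\|_{C^r(\Delta_m)}=\sum_{|\alpha|\le r}\|\partial^\alpha g\|_\infty$, where $|\alpha|$ is the order of the multi-index $\alpha$.

\begin{assumption}\label{asmp:smooth}
Each $g_s$, $s\in[m]$, belongs to $C^{2k}(\Delta_m)$ and has norm at most $G$.
\end{assumption}

Lemma~\ref{lem:collision} also gives \cite[Theorem 2]{CL}.

\begin{theorem}\label{thm:discrete}
Let $k\ge1$ and let Assumption~\ref{asmp:smooth} hold. Uniformly in $\bq\in\Delta_m$ and $s\in[m]$,
\begin{align*}
\E_{X^n}\{D_{n,k}g_s(\bT/n)\}-g_s(\bq)&=\mathcal{O}_{k,m,G}(n^{-k}),\\
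\Var_{X^n}\{D_{n,k}g_s(\bT/n)\}&=\mathcal{O}_{k,m,G}(n^{-1}).
\end{align*}
\end{theorem}

Taking $(g_s)$ to be the Bayes map yields \cite[Theorem 3]{CL}. A $C^{2k}$ function need not have a convergent series, so the proof in Appendix~\ref{app:discrete} does use a Taylor remainder and Hoeffding's inequality, in the manner of the proof of \cite[Theorem 1]{CL}. It avoids the moment recurrences and the induction on smoothness in the original proof of the discrete case.

\section{Conclusion}

We proved the debiasing theorem of Cui and Liu by writing Bayes' rule as a geometric series and bounding, in each term, the probability that two draws select the same data point. Each order of bias reduction gains a factor $n^{-1}$ and costs a factor $d^2$ in the term of degree $d$, and the geometric decay absorbs that cost. The resulting bounds hold for every sample size and depend on the likelihood only through $L_2/L_1$. We have not tried to optimize this dependence.

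\begin{thebibliography}{99}

\bibitem{CL} H.~Cui and J.~Liu. A black-box debiasing framework for conditional sampling. In \emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2510.11071.

\bibitem{DH} D.~A. Dawson and K.~J. Hochberg. Wandering random measures in the Fleming--Viot model. \emph{Annals of Probability}, 10:554--580, 1982.

\bibitem{GZ} H.~H. Gonska and X.-L. Zhou. Approximation theorems for the iterated Boolean sums of Bernstein operators. \emph{Journal of Computational and Applied Mathematics}, 53:21--31, 1994.

\bibitem{HM} P.~Hall and M.~A. Martin. On bootstrap resampling and iteration. \emph{Biometrika}, 75:661--671, 1988.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{JH} J.~Jiao and Y.~Han. Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 66, 2020. arXiv:1709.06183.

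\bibitem{Kin} J.~F.~C. Kingman. On the genealogy of large populations. \emph{Journal of Applied Probability}, 19A:27--43, 1982.

\bibitem{KZ} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.

\bibitem{MKJ} S.~Moka, D.~P. Kroese, and S.~Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. arXiv:1907.01843, 2019.

\bibitem{Sch} F.~Sch\"afer. M\"obius inversion and the iterated bootstrap. arXiv:2408.05826, 2024.

\bibitem{vN} J.~von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series}, 12:36--38, 1951.

\bibitem{ZDL} J.~Zhang, Z.~Deng, J.~Lu, Z.~Wang, and R.~Zhang. Analytical correction for subsampling bias in drifting models. arXiv:2604.27239, 2026.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

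\begin{proof}[Proof of Lemma \ref{lem:collision}]
Let $\hat p$ be the empirical distribution of $X_1,\dots,X_n\overset{\rm i.i.d.}{\sim}p$. Independently, let the labels $J_1,\dots,J_d$ be i.i.d.\ uniform on $[n]$. Given the $X_i$, the points $X_{J_1},\dots,X_{J_d}$ are i.i.d.\ from $\hat p$, so
\[
B_nV_\phi(p)=\E\{\phi(X_{J_1},\dots,X_{J_d})\}.
\]
Let $\sigma(i)=\min\{t\in[d]:J_t=J_i\}$, and let $Z_1,\dots,Z_d\overset{\rm i.i.d.}{\sim}p$. For fixed labels, $(X_{J_i})_{i\in[d]}$ and $(Z_{\sigma(i)})_{i\in[d]}$ have the same law, since each assigns one independent draw from $p$ to each group of positions with a common label. Therefore $(I-B_n)V_\phi=V_\psi$, where
\[
\psi(z_1,\dots,z_d)=\E_J\big\{\phi(z_1,\dots,z_d)-\phi(z_{\sigma(1)},\dots,z_{\sigma(d)})\big\}
\]
is a kernel of degree $d$ that does not depend on $p$. The difference in braces vanishes unless two labels coincide, which has probability at most $\binom d2/n$. Hence $\|\psi\|_\infty\le2\|\phi\|_\infty\binom d2/n\le(d^2/n)\|\phi\|_\infty$. Repeat this step $j$ times, and use $\|V_\chi\|_\infty\le\|\chi\|_\infty$ for the final kernel $\chi$.
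\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $A$, and put $F(p)=f(p)(A)$, $w=\ell/L_2$ and $\rho=1-1/\kappa$, so that $0\le1-w\le\rho<1$. Then
\begin{equation}\label{eq:series}
F(p)=\frac{p(w\I_A)}{1-p(1-w)}=\sum_{d\ge1}V_{\phi_d}(p),\qquad
\phi_d(z_1,\dots,z_d)=w(z_d)\I_A(z_d)\prod_{i<d}\{1-w(z_i)\}.
\end{equation}
Since $\|\phi_d\|_\infty\le\rho^{d-1}$ (with $0^0=1$), the series converges uniformly in $p$, and $B_n$ may be applied term by term. Lemma~\ref{lem:collision} gives, for every $j\ge1$,
\begin{equation}\label{eq:key}
n^j\,\|(I-B_n)^jF\|_\infty\le\sum_{d\ge1}d^{2j}\rho^{d-1}
\le\sum_{d\ge1}d(d+1)\cdots(d+2j-1)\rho^{d-1}=\frac{(2j)!}{(1-\rho)^{2j+1}}=c_j,
\end{equation}
the last sum being the $2j$-th derivative of $\sum_{i\ge0}\rho^i$. Taking $j=k$, using \eqref{eq:biasid} and taking the supremum over $A$ proves \eqref{eq:bias}.

For the variance, let $h=w\,\{\I_A-F(\pi)\}$. Then $\pi(h)=0$ and $|h|\le1$, so $\E\{\hat\pi(h)^2\}\le1/n$. Also $F(\hat\pi)-F(\pi)=\hat\pi(h)/\hat\pi(w)$ and $\hat\pi(w)\ge1/\kappa$. By \eqref{eq:neumann} and \eqref{eq:key},
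\[
\|D_{n,k}F(\hat\pi)-F(\pi)\|_{L^2}
\le\|F(\hat\pi)-F(\pi)\|_{L^2}+\sum_{j=1}^{k-1}\|(I-B_n)^jF\|_\infty
\le\frac{\kappa}{\sqrt n}+\sum_{j=1}^{k-1}\frac{c_j}{n^j}.
\]
The variance is at most the mean squared error, so \eqref{eq:var} follows.
\end{proof}

\section{Proof of Proposition \ref{prop:budget}}

\begin{proof}[Proof of Proposition \ref{prop:budget}]
Fix $A$. For each $d$ with $\Prob(N=d)>0$, define the kernel
\[
\chi_d(z_1,\dots,z_d)=\Prob\{\Psi_d(U,z_1,\dots,z_d)\in A\mid N=d\}\in[0,1].
\]
Since $U$ is independent of the $Z_i$, we have $f(p)(A)=\sum_d\Prob(N=d)V_{\chi_d}(p)$, and the series converges uniformly in $p$. By Lemma~\ref{lem:collision} and \eqref{eq:biasid}, the absolute bias at $A$ is at most $\sum_d\Prob(N=d)(d^2/n)^k=\E(N^{2k})n^{-k}$.

For the Bayes map we use rejection sampling \cite{vN}, with the notation of Appendix~\ref{app:main}. Let $U=(U_1,U_2,\dots)$ be i.i.d.\ uniform on $[0,1]$, and set
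\[
\tau=\min\{i:U_i\le w(Z_i)\},\qquad N=\min\{i:U_i\le1/\kappa\}.
\]
Then $\Prob(\tau=d,\,Z_\tau\in A)=V_{\phi_d}(p)$, so $Z_\tau$ has law $f(p)$ by \eqref{eq:series}. Since $w\ge1/\kappa$, we have $\tau\le N$, and $Z_\tau$ is a function of $U,Z_1,\dots,Z_N$. Finally $\Prob(N=d)=\rho^{d-1}/\kappa$, so the sum in \eqref{eq:key} gives $\E(N^{2k})\le c_k/\kappa=(2k)!\,\kappa^{2k}$.
\end{proof}

\section{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}

Hoeffding's inequality \cite{Hoe} states that the mean $S$ of $n$ independent $[0,1]$-valued variables satisfies $\Prob(|S-\E S|>t)\le2e^{-2nt^2}$ for all $t>0$. Consequently,
\begin{equation}\label{eq:moment}
\E\{(S-\E S)^{2k}\}\le\int_0^\infty2ku^{k-1}e^{-2nu}\,du\le k!\,n^{-k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
Fix $\bq$ and $g=g_s$. By Taylor's theorem, $g=P+R$ on $\Delta_m$, where
\[
P(\bp)=\sum_{|\alpha|<2k}\frac{\partial^\alpha g(\bq)}{\alpha!}(\bp-\bq)^\alpha,\qquad
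|R(\bp)|\le G\max_i|p_i-q_i|^{2k}\le G\sum_{i=1}^m(p_i-q_i)^{2k}.
\]
Below, $B_n$ acts on the variable $\bp$, with $\bq$ held fixed.

The operator $I-B_n$ annihilates the constant term of $P$. Every other monomial $(\bp-\bq)^\alpha$ equals $V_\phi(\bp)$, where $\phi$ is a product of $|\alpha|$ factors of the form $\I_{\{u_i\}}(z_t)-q_i$, one for each variable $z_t$. This kernel has degree less than $2k$ and is bounded by $1$, so Lemma~\ref{lem:collision} gives
\[
|(I-B_n)^kP(\bq)|\le G\,(2k)^{2k}n^{-k}.
\]

For the remainder, let $\bq^{(0)}=\bq$, and let $\bq^{(j)}$ be the empirical distribution of $n$ conditionally independent draws from $\bq^{(j-1)}$. Then $B_n^jR(\bq)=\E\{R(\bq^{(j)})\}$. Applying \eqref{eq:moment} conditionally on $\bq^{(j-1)}$ gives $\E\{(q_i^{(j)}-q_i^{(j-1)})^{2k}\}\le k!\,n^{-k}$. By the triangle inequality in $L^{2k}$, we get $\E\{(q_i^{(j)}-q_i)^{2k}\}\le k^{2k}k!\,n^{-k}$ for $0\le j\le k$. Hence
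\[
|(I-B_n)^kR(\bq)|\le\sum_{j=0}^k\binom kj\E|R(\bq^{(j)})|\le2^kG\,m\,k^{2k}k!\,n^{-k}.
\]
Since $\bq$ was arbitrary, $\|(I-B_n)^kg\|_\infty=\mathcal{O}_{k,m,G}(n^{-k})$. The bias bound follows from \eqref{eq:biasid}.

Assumption~\ref{asmp:smooth} also holds with any $j\in[k]$ in place of $k$, so $\|(I-B_n)^jg\|_\infty=\mathcal{O}_{j,m,G}(n^{-j})$ for these $j$. By \eqref{eq:neumann}, $\|D_{n,k}g-g\|_\infty=\mathcal{O}_{k,m,G}(n^{-1})$. The mean value theorem gives $|g(\bT/n)-g(\bq)|\le G\max_i|T_i/n-q_i|$, and so
\[
\|g(\bT/n)-g(\bq)\|_{L^2}^2\le G^2\sum_{i=1}^m\frac{q_i(1-q_i)}{n}\le\frac{G^2}{n}.
\]
Thus $\|D_{n,k}g(\bT/n)-g(\bq)\|_{L^2}=\mathcal{O}_{k,m,G}(n^{-1/2})$, which proves the variance bound.
\end{proof}

\end{document}
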